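\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The Speed of Synaptic Neural Balance]{The Speed of Synaptic Neural Balance:\\ Exponential Convergence at a Rate Set by Depth Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baldi, Alexos, Domingo, and Rahmansetayesh showed that balancing the neurons of a network one at a time drives the weights to a unique globally balanced state. We determine how fast this happens. In any feedforward network of depth $d$ with $n$ hidden neurons, and for any $L_p$ regularizer, a stochastic balancing step removes in expectation at least a fraction $1/(20nd^2)$ of the excess cost. This holds from the first step, for all initial weights, all widths, and all patterns of skip connections. The resulting bound of $O(nd^2\log(1/\epsilon))$ steps is optimal: in the worst case, no schedule improves on it by more than a constant factor. The global bounds previously available from matrix balancing are polynomial in $1/\epsilon$. We also prove exponential convergence under arbitrary schedules, and identify the exact worst-case asymptotic factor per round as $\cos(\pi/d)$. Exponential convergence extends to other regularizers, such as the elastic net, and to linear modules balanced by matrices. Finally, a rate independent of the weights is exponential exactly when the hidden neurons form no directed cycle. In every other architecture, the worst-case rate is of order $1/t$. The main tool is an inequality bounding the global excess cost by $O(d^2)$ times the sum of the savings available to individual neurons.
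\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A local rule can organize a large neural network only if it does so in a reasonable time. Synaptic balancing is such a rule. A neuron with a ReLU or similar activation multiplies its incoming weights by some $\lambda>0$ and divides its outgoing weights by $\lambda$, choosing $\lambda$ to make the cost of these weights as small as possible. The function computed by the network does not change. The main theorem of Baldi, Alexos, Domingo, and Rahmansetayesh \cite{baldi} states that repeating this operation, in any order that keeps visiting every neuron, leads to a single globally balanced state. It does not say how long this takes, or whether a wide network with badly scaled weights takes longer than a small one.

\medskip
\noindent{\bf Basic Example:} Consider a chain of $d$ connections joining one input to one output, with the $L_2$ regularizer. Let $x_k$ be the logarithm of the factor by which the $k$-th neuron is scaled away from the balanced state, with $x_0=x_d=0$. Balancing that neuron amounts to the update
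\[
x_k\leftarrow \tfrac12(x_{k-1}+x_{k+1}).
\]
This is the classical relaxation method for the discrete Dirichlet problem. Its slowest mode is $\sin(\pi k/d)$, and on the order of $d^2$ visits per neuron are needed to halve the error. In a general network the update is nonlinear, connections may skip layers, and the weights may differ by many orders of magnitude. We will show that, among feedforward networks, the chain is nevertheless the worst case.

\medskip
Convergence of balancing has been established in several forms. Stock, Graham, Gribonval, and J\'egou \cite{stock} proved convergence and uniqueness for layer-by-layer balancing. Saul \cite{saul} analyzed parallel multiplicative updates. Leroy, Nurisso, and Vaccarino \cite{leroy} treat general acyclic graphs and prescribed imbalances. To our knowledge, none of these works gives a rate. General results on coordinate descent \cite{luo} give eventual exponential convergence, with constants that depend on the instance.

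The closest quantitative results come from numerical linear algebra. Once the visible units are merged, $L_p$ balancing is Osborne's matrix balancing iteration \cite{osborne} with one index held fixed. Ostrovsky, Rabani, and Yousefi \cite{ory} proved the first polynomial bounds for this iteration. The best bounds we know of are those of Altschuler and Parrilo \cite{ap} for random order and of Cai, Altschuler, and Diakonikolas \cite{cad} for cyclic order. They reach a relative total imbalance $\epsilon$ in $O(\epsilon^{-1}\min(\epsilon^{-1},\mathrm{diam})\log\kappa)$ sweeps, where $\mathrm{diam}$ is the diameter of the graph and $\kappa$ measures the spread of the entries. The bound of \cite{ory2} for balancing every index is also polynomial in $1/\epsilon$. For general matrices this is unavoidable, since $\Omega(\epsilon^{-1/2})$ steps can be necessary \cite{ory}. A logarithmic dependence is known for a variant in the $L_\infty$ norm \cite{ss}, with a number of steps cubic in the size of the matrix.

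Here we use the structure that distinguishes a feedforward network from a general matrix, and answer the following questions. Is convergence exponential from the first step? Does its rate depend on the width, on the weights, or on the schedule? Can a clever schedule beat the stochastic one? What changes in a recurrent network? Our main result, Theorem \ref{thm:main}, gives a global exponential rate that depends only on the depth. It controls the distance to the balanced state itself. For the total imbalance it gives $O(d^2\log(\kappa/\epsilon))$ sweeps, an exponential improvement in the dependence on $\epsilon$ (Remark \ref{rem:compare}). Theorem \ref{thm:lower} shows that the rate is optimal, and Theorem \ref{thm:recurrent} shows that every recurrent architecture behaves differently.

Several ingredients are borrowed. The logarithmic coordinates and the saving made by one $L_p$ balancing step appear in \cite{baldi,ory}. Deriving a rate from an inequality of Polyak--\L ojasiewicz type is standard \cite{karimi}; see \cite{gan} for a version based on exact local savings. Estimates along paths are a classical route to Poincar\'e inequalities \cite{ds}, and monotonicity was used for asynchronous network relaxation by Bertsekas and El Baz \cite{bertsekas}. The main new step is to prove the required inequality with a constant that depends only on the depth, however far the network is from balance.

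\section{Scaling and Balancing}

A network is a finite directed graph, possibly with parallel connections. A connection $c:j\to i$ carries a weight $w_c$. There are $n\geq1$ \emph{hidden} neurons, which are BiLU neurons in the terminology of \cite{baldi}: their activations satisfy $f(\lambda x)=\lambda f(x)$ for $\lambda>0$. All other units are called \emph{visible} and are never scaled. They include the inputs, the outputs, the unit that supplies the biases, and any neurons with other activations.

\begin{definition}{(Scaling and Balancing)}
Scaling a hidden neuron by $\lambda>0$ multiplies its incoming weights by $\lambda$ and its outgoing weights by $1/\lambda$. Balancing it means scaling it by the factor $\lambda^*$ that minimizes the regularizer $R$.
\end{definition}

Scaling does not affect zero weights, self-connections, or connections between visible units, so we omit them from the graph and from $R$. As in \cite{baldi}, we assume that every hidden neuron can be reached from a visible unit, and can reach one, along directed paths.

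\begin{definition}{(Depth)}
The depth $d$ is one plus the largest number of neurons on a simple directed path of hidden neurons. The network is feedforward if the hidden neurons form no directed cycle, and recurrent otherwise. It is layered if each hidden neuron $i$ has a layer $l(i)\in\{1,\dots,d-1\}$ such that $l(i)=l(j)+1$ for every connection $j\to i$ between hidden neurons.
\end{definition}

Thus a multilayer perceptron with $d$ weight matrices is layered and has depth $d$, with or without biases.

\section{General Regularizers and Single Neuron Balance}

\begin{definition}{(Admissible Regularizer)}
Let $0<\alpha\leq\beta$. A regularizer $R(W)=\sum_c g_c(|w_c|)$ is admissible with exponents $\alpha,\beta$ if each $g_c$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $g_c(0)=0$, and if $h_c(w)=wg_c'(w)$ is positive and satisfies
\begin{equation}\label{eq:adm}
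\lambda^\alpha h_c(w)\leq h_c(\lambda w)\leq\lambda^\beta h_c(w)\qquad(w>0,\ \lambda\geq1).
\end{equation}
\end{definition}

The $L_p$ regularizer $\sum_c|w_c|^p$ is admissible with $\alpha=\beta=p$, for every $p>0$. The elastic net and the Huber cost are admissible with $\alpha=1$ and $\beta=2$. Since $g_c(w)=\int_0^1h_c(\theta w)\,\mathrm{d}\theta/\theta$, Equation \eqref{eq:adm} gives
\begin{equation}\label{eq:gh}
h_c(w)/\beta\leq g_c(w)\leq h_c(w)/\alpha .
\end{equation}
We call $u_c=h_c(|w_c|)$ the \emph{flow} on $c$, and write $I_i$ and $O_i$ for the total flow into and out of neuron $i$. The neuron is \emph{balanced} if $I_i=O_i$. For $L_p$, this says that its incoming and outgoing weights have the same cost.

\begin{proposition}\label{prop:single}
The factor $\lambda^*$ exists, and it is the only factor that makes neuron $i$ balanced. Balancing the neuron decreases $R$ by an amount
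\begin{equation}\label{eq:single}
\Delta R_i\geq\frac1\beta\bigl(\sqrt{I_i}-\sqrt{O_i}\bigr)^2,
\end{equation}
with equality for $L_p$.
\end{proposition}

\begin{proof}
Let $F(y)$ be the value of $R$ after scaling by $e^y$. Then
\[
F'(y)=\sum_{c\in IN(i)}h_c(e^y|w_c|)-\sum_{c\in OUT(i)}h_c(e^{-y}|w_c|)
\]
increases strictly and continuously from $-\infty$ to $+\infty$, which proves the first claim. By symmetry, assume $I_i\leq O_i$. For $y\geq0$ we have $F'(y)\leq I_ie^{\beta y}-O_ie^{-\beta y}$, with equality for $L_p$. Integrating from $0$ to $\log(O_i/I_i)/(2\beta)$ gives \eqref{eq:single}.
\end{proof}

\begin{remark}
The convergence theorem in \cite{baldi} is stated for general monotone costs, and its proof is carried out for $L_p$. Some convexity in $\log|w|$ is needed. If the continuous function $\phi(s)=g(e^s)$ is not convex, then $\phi(s+y)+\phi(s-y)<2\phi(s)$ for some $s,y$. A neuron with one incoming and one outgoing weight, both equal to $e^s$, then has two distinct optimal factors, $\lambda^*$ and $1/\lambda^*$.
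\end{remark}

\section{Network Balance: Stochastic and Arbitrary Schedules}

Scaling each hidden neuron $i$ by $\Lambda_i$ changes the weight of $c:j\to i$ into $w_c\Lambda_i/\Lambda_j$, where $\Lambda=1$ on visible units. The following fact is known for $L_p$ \cite{stock,baldi}.

\begin{proposition}\label{prop:unique}
Among the scalings of $W$, exactly one, denoted $W^*$, has all its hidden neurons balanced. It is the unique minimizer of $R$ among these scalings.
\end{proposition}

\begin{proof}
Put $\xi_i=\log\Lambda_i$. The cost of $c:j\to i$ is a strictly convex function of $\xi_i-\xi_j$, and these differences determine $\xi$. So $R$ is strictly convex in $\xi$. A bound on $R$ bounds each difference from above. Summing along a path from a visible unit to $i$ bounds $\xi_i$ from above, and summing along a path from $i$ to a visible unit bounds it from below. Hence the sublevel sets are compact, and $R$ has exactly one critical point, its minimum. Finally, $\partial R/\partial\xi_i=I_i-O_i$.
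\end{proof}

In \emph{stochastic balancing}, each step balances one hidden neuron, chosen independently and uniformly. In an \emph{arbitrary schedule}, each step selects any nonempty set of hidden neurons. These neurons compute their factors $\lambda^*$ from the current weights and apply them simultaneously. A \emph{round} ends as soon as every hidden neuron has been selected since the end of the previous round. A neuron may be selected any number of times within a round. If every neuron is selected infinitely often, there are infinitely many rounds.

\section{Speed of Convergence of Balancing Algorithms}

\subsection{Notation and Key Quantities}

We describe the current weights by their position relative to $W^*$:
\[
w_c=w_c^*e^{s_c},\qquad s_c=x_i-x_j\quad\text{for }c:j\to i,
\]
where $x=0$ on visible units. In the notation of \cite{baldi}, $x_i(t)=\log(\Lambda_i(t)/\Lambda_i)$ compares the accumulated multiplier of neuron $i$ with its limit. Let $u_c^*$ be the flows of $W^*$, and let $m_i$ be the common value of $I_i$ and $O_i$ at $W^*$. The two central quantities are
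\[
\Gamma=R(W)-R(W^*)\qquad\text{and}\qquad D=\sum_i\Delta R_i .
\]
The excess cost $\Gamma$ is global, whereas each term of $D$ can be computed by one neuron. We write $\Gamma(t)$ for the excess after $t$ steps, and $\Gamma[x]$ and $D[x]$ for the values at a position $x$.

\subsection{Exponential Convergence at a Rate Set by Depth}

\begin{theorem}\label{thm:main}
(Speed of Balancing) Consider a feedforward network of depth $d$ with $n$ hidden neurons, arbitrary initial weights, and an admissible regularizer. Let
\[
K=20\,(\beta/\alpha)^2d^2,
\]
so that $K=20d^2$ for every $L_p$ regularizer.
\begin{enumerate}
\item[(a)] Every configuration of the weights satisfies $D/2\leq\Gamma\leq KD$.
\item[(b)] Under stochastic balancing, for all $t\geq0$,
\[
\EE\,\Gamma(t)\leq\Bigl(1-\frac1{nK}\Bigr)^t\,\Gamma(0).
\]
For $L_p$, the same bound holds for $\EE\sum_c\bigl(|w_c(t)|^{p/2}-|w_c^*|^{p/2}\bigr)^2$, which is $\EE\|W(t)-W^*\|_F^2$ when $p=2$.
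\item[(c)] Under an arbitrary schedule, once $k$ rounds have been completed,
\[
\sum_i m_ix_i^2\leq\frac{4d^2}{\alpha}\,e^{-k/(2K)}\,\Gamma(0).
\]
\item[(d)] For $L_p$ and an arbitrary schedule, the position $x^{(k)}$ at the end of round $k$ satisfies
\[
\limsup_{k\to\infty}\|x^{(k)}\|_\infty^{1/k}\leq\cos(\pi/d).
\]
If the network is layered, every round multiplies $\max_i|x_i|/\sin(\pi l(i)/d)$ by at most $\cos(\pi/d)$.
\end{enumerate}
\end{theorem}

The proof uses three propositions. The first writes $\Gamma$ as a sum of nonnegative terms, one per connection. Define
\[
\phi_c(s)=g_c(|w_c^*|e^s),\qquad \rho_c(s)=\frac{\phi_c'(s)}{u_c^*},\qquad B_c(s)=\int_0^s(\rho_c(\sigma)-1)\,\mathrm{d}\sigma .
\]
The function $\rho_c$ is increasing with $\rho_c(0)=1$, so $B_c\geq0$. The current flow is $u_c=\phi_c'(s_c)=u_c^*\rho_c(s_c)$.

\begin{proposition}\label{prop:edge}
In any network, $\Gamma=\sum_cu_c^*B_c(s_c)$. Moreover, for all real $s$, with $s_+=\max(s,0)$,
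\begin{equation}\label{eq:edge}
B_c(s)\geq\frac\alpha2s_+^2\qquad\text{and}\qquad\rho_c(s)\leq\frac32+2\beta B_c(s).
\end{equation}
\end{proposition}

\begin{proof}
We have $\phi_c(s)-\phi_c(0)=u_c^*(B_c(s)+s)$. Since $W^*$ is balanced, $\sum_cu_c^*s_c=\sum_ix_i(m_i-m_i)=0$, and the identity follows.

Both inequalities are clear for $s\leq0$. For $s>0$, the first follows from $\rho_c(\sigma)\geq e^{\alpha\sigma}\geq1+\alpha\sigma$. For the second, put $\rho=\rho_c(s)$ and $\tau=(\log\rho)/\beta$. By \eqref{eq:adm}, $0\leq\tau\leq s$, and $\rho_c(\sigma)\geq\rho e^{-\beta(s-\sigma)}$ for $\sigma\leq s$. Integrating over $[s-\tau,s]$ gives
\[
\beta B_c(s)\geq\rho-1-\log\rho\geq\rho/2-\log2 .
\]
It remains to note that $2\log2<3/2$.
\end{proof}

For $L_p$, the identity and the inequality $e^{2v}-1-2v\geq(e^v-1)^2$ give the usual comparison between relative entropy and Hellinger distance:
\begin{equation}\label{eq:hell}
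\Gamma=\sum_c|w_c^*|^p(e^{ps_c}-1-ps_c)\geq\sum_c\bigl(|w_c|^{p/2}-|w_c^*|^{p/2}\bigr)^2 .
\end{equation}

The second proposition views a feedforward network as a superposition of chains. Call a directed path \emph{complete} if its two ends are visible and its other units are hidden. It has between $2$ and $d$ connections. The flow $u^*$ is conserved at hidden neurons, and there are no hidden cycles. Hence any connection with positive flow extends to a complete path with positive flow. Subtracting the smallest flow on this path from all its connections, and repeating, gives numbers $\mu_\pi\geq0$ with
\begin{equation}\label{eq:decomp}
u_c^*=\sum_{\pi\ni c}\mu_\pi,\qquad m_i=\sum_{\pi\ni i}\mu_\pi,\qquad
\Gamma=\sum_\pi\mu_\pi G_\pi,\quad\text{where }G_\pi=\sum_{c\in\pi}B_c(s_c).
\end{equation}

\begin{proposition}\label{prop:path}
In a feedforward network, $x_i^2\leq2dG_\pi/\alpha$ for every neuron $i$ on a complete path $\pi$. Consequently,
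\begin{equation}\label{eq:poincare}
\sum_im_ix_i^2\leq\frac{2d^2}{\alpha}\,\Gamma .
\end{equation}
\end{proposition}

\begin{proof}
The $s_c$ preceding $i$ on $\pi$ sum to $x_i$, and those following $i$ sum to $-x_i$. Whatever the sign of $x_i$, we get $|x_i|\leq\sum_{c\in\pi}(s_c)_+$. The Cauchy--Schwarz inequality and \eqref{eq:edge} give the first claim. Summing it over the hidden neurons of $\pi$, and then over $\pi$ with the coefficients $\mu_\pi$, gives the second.
\end{proof}

The third proposition links $\Gamma$ to $D$. Convexity gives $\Gamma\leq\sum_ix_i(I_i-O_i)$, but this is wasteful far from balance, where $x$ is large. We can replace $x$ by any vector whose increments are at least those of $x$ truncated at $1/\alpha$.

\begin{proposition}\label{prop:test}
In any network, suppose that $z$ vanishes on visible units and that
\begin{equation}\label{eq:test}
z_i-z_j\geq\min(s_c,1/\alpha)\qquad\text{for every }c:j\to i .
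\end{equation}
Then
\[
\Gamma^2\leq2\beta D\sum_{c:j\to i}u_c\,(z_i^2+z_j^2).
\]
\end{proposition}

\begin{proof}
The difference $\phi_c(s_c)-\phi_c(0)$ is at most $u_cs_c$ by convexity. It is also at most $\phi_c(s_c)\leq u_c/\alpha$ by \eqref{eq:gh}. Therefore
\[
\Gamma\leq\sum_cu_c\min(s_c,1/\alpha)\leq\sum_{c:j\to i}u_c(z_i-z_j)=\sum_iz_i(I_i-O_i).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:single},
\[
\Gamma^2\leq\sum_i\bigl(\sqrt{I_i}-\sqrt{O_i}\bigr)^2\;\sum_iz_i^2\bigl(\sqrt{I_i}+\sqrt{O_i}\bigr)^2\leq2\beta D\sum_iz_i^2(I_i+O_i).
\]
The last sum equals $\sum_{c:j\to i}u_c(z_i^2+z_j^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part (a), upper bound.} Let $\ell_i\in\{1,\dots,d-1\}$ be the largest number of neurons on a path of hidden neurons ending at $i$. We clip $x$ to a window that moves upward with $\ell_i$:
\begin{equation}\label{eq:clip}
z_i=\med\Bigl(x_i,\ \frac{\ell_i-d}{\alpha},\ \frac{\ell_i}{\alpha}\Bigr).
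\end{equation}
For a visible unit, take $\ell=0$ when it is the origin of a connection and $\ell=d$ when it is the target. In both cases \eqref{eq:clip} gives $z=0$. With this convention, $\ell_i\geq\ell_j+1$ for every $c:j\to i$. So each of the three arguments of the median increases by at least $\min(s_c,1/\alpha)$ from $j$ to $i$. The median does too, which is \eqref{eq:test}.

The window contains $0$, so $|z_i|\leq\min(|x_i|,d/\alpha)$. By Proposition \ref{prop:path}, the largest value $Z_\pi$ of $z_i^2$ on a complete path $\pi$ satisfies both
\[
Z_\pi\leq 2dG_\pi/\alpha\qquad\text{and}\qquad Z_\pi\leq d^2/\alpha^2 .
\]
We now use \eqref{eq:decomp} and \eqref{eq:edge}, and apply one of these two bounds to each resulting term:
\begin{align*}
\sum_{c:j\to i}u_c(z_i^2+z_j^2)
&\leq\sum_\pi2\mu_\pi Z_\pi\sum_{c\in\pi}\rho_c(s_c)
\leq\sum_\pi\mu_\pi\bigl(3dZ_\pi+4\beta G_\pi Z_\pi\bigr)\\
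&\leq\Bigl(\frac{6d^2}{\alpha}+\frac{4\beta d^2}{\alpha^2}\Bigr)\sum_\pi\mu_\pi G_\pi
\leq\frac{10\beta d^2}{\alpha^2}\,\Gamma .
\end{align*}
Proposition \ref{prop:test} gives $\Gamma^2\leq KD\Gamma$, hence $\Gamma\leq KD$.

\smallskip
\emph{Part (a), lower bound.} Let $T_i(x)$ be the value of $x_i$ after balancing neuron $i$ at position $x$. Put $\delta=T(x)-x$, with $\delta=0$ on visible units. By convexity, for $c:j\to i$,
\[
\phi_c\Bigl(s_c+\frac{\delta_i-\delta_j}2\Bigr)-\phi_c(s_c)\leq\frac{\phi_c(s_c+\delta_i)-\phi_c(s_c)}2+\frac{\phi_c(s_c-\delta_j)-\phi_c(s_c)}2 .
\]
When we sum over $c$, the terms on the right that involve $\delta_i$ add up to $-\Delta R_i/2$. Thus
\begin{equation}\label{eq:half}
\Gamma\Bigl[\frac{x+T(x)}2\Bigr]\leq\Gamma[x]-\frac{D[x]}2\leq\Bigl(1-\frac1{2K}\Bigr)\Gamma[x].
\end{equation}
The left side is nonnegative, so $D\leq2\Gamma$.

\smallskip
\emph{Part (b).} Given the current weights, the expected decrease of $\Gamma$ in one step is $D/n\geq\Gamma/(nK)$. Iterating gives the first claim, and \eqref{eq:hell} gives the second.

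\smallskip
\emph{Part (c).} We trap every schedule between two fixed sequences. Inequalities between vectors are meant coordinatewise. The derivative
\[
\frac{\partial R}{\partial x_i}=\sum_{c:j\to i}\phi_c'(x_i-x_j)-\sum_{c:i\to j}\phi_c'(x_j-x_i)
\]
is strictly increasing in $x_i$ and nonincreasing in every other coordinate. Since $T_i(x)$ is its zero as a function of $x_i$, the map $T$ is order-preserving.

Let $y^0$ minimize $\Gamma$ over the set $\{y:y\geq x(0)\}$. It exists because the sublevel sets are compact, and $\Gamma[y^0]\leq\Gamma(0)$. All partial derivatives of $R$ at $y^0$ are nonnegative, so $T(y^0)\leq y^0$. Define $y^{k+1}=(y^k+T(y^k))/2$. If $T(y^k)\leq y^k$, then
\[
T(y^{k+1})\leq T(y^k)\leq y^{k+1}\leq y^k ,
\]
so these inequalities hold for all $k$. By \eqref{eq:half}, $\Gamma[y^k]\leq e^{-k/(2K)}\Gamma(0)$.

Suppose that $x\leq y^k$ at the end of round $k$, as is the case initially for $k=0$. Whenever $x\leq y^k$, a selected neuron receives the value $T_i(x)\leq T_i(y^k)\leq y_i^{k+1}\leq y_i^k$. Hence $x\leq y^k$ at all later times. By the end of round $k+1$ every neuron has been selected again, and so $x\leq y^{k+1}$.

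Reversing the inequalities gives a lower sequence $\bar y^k$ with the same bound on $\Gamma$. After $k$ rounds we have $\bar y^k\leq x\leq y^k$, and thus $x_i^2\leq(y_i^k)^2+(\bar y_i^k)^2$. Applying \eqref{eq:poincare} to $y^k$ and $\bar y^k$ proves (c).

\smallskip
\emph{Part (d).} For $L_p$, solving the balance equation gives
\begin{equation}\label{eq:T}
T_i(x)=\frac1{2p}\log\sum_{c:i\to j}\frac{u_c^*}{m_i}e^{px_j}-\frac1{2p}\log\sum_{c:j\to i}\frac{u_c^*}{m_i}e^{-px_j}.
\end{equation}
The Jacobian $J$ of $T$ at $0$ is self-adjoint for the inner product $\langle v,v'\rangle=\sum_im_iv_iv_i'$, and
\[
\langle v,Jv\rangle=\sum_{c:j\to i}u_c^*v_iv_j=\sum_\pi\mu_\pi\sum_{(c:j\to i)\in\pi}v_iv_j ,
\]
with $v=0$ on visible units. On a path with $r$ connections, the inner quadratic form has eigenvalues $\cos(q\pi/r)$, $1\leq q<r$. Since $2\leq r\leq d$, they have absolute value at most $\cos(\pi/d)$. By \eqref{eq:decomp}, the norm of $J$ is at most $\cos(\pi/d)$. Hence $\|T(v)\|\leq(\cos(\pi/d)+o(1))\|v\|$ as $v\to0$.

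The iterates $T^k(y^0)$ and $T^k(\bar y^0)$ tend to $0$ by (c), applied to the schedule that selects all neurons at every step. They therefore converge with asymptotic factor at most $\cos(\pi/d)$. The induction used in (c) also gives $T^k(\bar y^0)\leq x^{(k)}\leq T^k(y^0)$, which proves the first claim.

In a layered network, put $\psi_l=\sin(\pi l/d)$ and suppose that $|x_j|\leq M\psi_{l(j)}$ for all hidden $j$. The coefficients in each sum of \eqref{eq:T} add up to $1$, so
\[
|T_i(x)|\leq\tfrac12M(\psi_{l(i)-1}+\psi_{l(i)+1})=M\cos(\pi/d)\,\psi_{l(i)} .
\]
The assumed bound thus persists throughout a round, and at the end of the round every neuron satisfies the improved bound.
\end{proof}

\begin{remark}\label{rem:compare}
(Imbalance.) For $L_p$, let $\kappa=R(W)/\min_c|w_c|^p$, computed from the initial weights $W$. Scaling preserves the product of the weights along a complete path, so $R(W^*)\geq R(W)/\kappa$. At any time, the Cauchy--Schwarz inequality gives $\sum_i|I_i-O_i|\leq2p\sqrt{DR}$. Since $D\leq2\Gamma$, the relative total imbalance $\sum_i|I_i-O_i|/(pR)$ is at most $(8\Gamma/R(W^*))^{1/2}$. By (b), its expectation is below $\epsilon$ after $20nd^2\log(8\kappa/\epsilon^2)$ steps. The bounds of \cite{ap,cad} can still be smaller when the accuracy is coarse and the depth is large.
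\end{remark}

\begin{remark}
(Individual weights.) The same invariance gives $|w_c^*|^p\geq R(W)\kappa^{-d}$ for every $c$, hence $m_i\geq pR(W)\kappa^{-d}$. By (c), after $k$ rounds of any schedule,
\[
\max_c\bigl|\log(w_c/w_c^*)\bigr|\leq\frac{4d}{p}\,\kappa^{d/2}e^{-k/(80d^2)} .
\]
So even the smallest weights converge exponentially in relative error.
\end{remark}

\begin{remark}
(Partial balancing.) Suppose that each neuron is chosen with conditional probability at least $q$, and is scaled by $(\lambda^*)^\theta$ with $\theta_0\leq\theta\leq1$. By convexity it saves at least $\theta_0\Delta R_i$, so (b) holds with the factor $1-q\theta_0/K$.
\end{remark}

\begin{remark}
(Convolutions.) Convolutional networks can be balanced channel by channel \cite{stock}. Theorem \ref{thm:main} applies with one hidden neuron per channel and one connection per kernel entry.
\end{remark}

\subsection{Optimality of the Rate}

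The factor in part (d) is exact. Take any layered architecture without biases, whose inputs feed only the first hidden layer and whose outputs are fed only by the last. Start from $x_i=\sin(\pi l(i)/d)$ and select all neurons at every step. By \eqref{eq:T}, each round multiplies $x$ by exactly $\cos(\pi/d)$.

The rate in part (b) is optimal up to a constant, even if the neurons are chosen with full knowledge of the weights.

\begin{theorem}\label{thm:lower}
(No Schedule Is Faster) Let $p>0$ and $d\geq4$, and let $n$ be a multiple of $d-1$. There is an unbalanced layered network of depth $d$ with $n$ hidden neurons such that every sequence of $t$ single-neuron $L_p$ balancing steps satisfies
\[
\Gamma(t)\geq10^{-4}\exp\Bigl(-\frac{1000\,t}{nd^2}\Bigr)\Gamma(0).
\]
\end{theorem}

The proof is in Appendix A. Together with Theorem \ref{thm:main}, it shows that the worst-case number of steps needed to reduce $\Gamma$ by a small factor $\epsilon$ is $\Theta(nd^2\log(1/\epsilon))$.

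\subsection{Recurrent Networks}

\begin{theorem}\label{thm:recurrent}
(Recurrent Architectures) Let $W$ denote the initial weights, and let $t\geq1$.
\begin{enumerate}
\item[(a)] In any network with an admissible regularizer, stochastic balancing satisfies
\[
\EE\,\Gamma(t)\leq4(\beta/\alpha)^2d^2\,\frac{n}{t}\,R(W).
\]
\item[(b)] For every recurrent architecture there is $\gamma>0$ with the following property. For every $L_p$ regularizer and every $t$, there are unbalanced initial weights $W$ such that every schedule satisfies $\Gamma(t)\geq\gamma\,\Gamma(0)$ and $\Gamma(t)\geq\gamma R(W)/t$.
\end{enumerate}
Consequently, $L_p$ balancing has an exponential rate independent of the weights if and only if the architecture is feedforward.
\end{theorem}

The proof is in Appendix B. For $L_p$, with $n$ in place of $d$, part (a) is essentially contained in \cite[Lemma 2]{ory} and the analysis of \cite{ap}. Part (b) shows that slow convergence, exhibited in \cite{ory} for particular matrices, occurs in every architecture with a hidden cycle.

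\section{Balancing Beyond Single Neurons: Linear Modules}

A group of linear units can be transformed by any invertible matrix without changing the function of the network. Such groups occur in deep linear networks and in factorized layers. We show that the same rate holds for this larger symmetry group.

Partition the hidden units into $n$ \emph{modules}. Each is either one BiLU neuron or a set of linear units with no connections among them. Assume that the graph of modules is feedforward of depth $d$, and use the $L_2$ regularizer. Let $A_i$ be the matrix of incoming weights of module $i$, with one row per unit, and let $C_i$ be the matrix of its outgoing weights, with one column per unit. Assume that $A_iA_i^\top$ and $C_i^\top C_i$ are positive definite.

An invertible matrix $M_i$, which must be a positive number for a BiLU neuron, acts by $(A_i,C_i)\mapsto(M_iA_i,C_iM_i^{-1})$. We write $M\cdot W$ for the joint action on all modules. Module $i$ is \emph{balanced} if $A_iA_i^\top=C_i^\top C_i$. Its cost after the transformation is
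\[
\tr(PA_iA_i^\top)+\tr(P^{-1}C_i^\top C_i),\qquad P=M_i^\top M_i .
\]
This convex function of $P$ is minimized by the unique positive definite solution of $PA_iA_i^\top P=C_i^\top C_i$. We balance the module by applying $M_i=P^{1/2}$.

\begin{theorem}\label{thm:modules}
The balanced states of the form $M\cdot W$ are the minimizers of $R$ among such states. They exist and are unique up to orthogonal transformations of the modules. If each step balances a uniformly chosen module, the excess cost satisfies
\[
\EE\,\Gamma(t)\leq\Bigl(1-\frac1{20nd^2}\Bigr)^t\,\Gamma(0),
\]
whatever the sizes of the modules, and the weights converge almost surely to a balanced state.
\end{theorem}

The description of the minimizers is an instance of the Kempf--Ness theorem \cite{kn}, applied to deep linear networks by Lindsey and Menon \cite{lm}. Our contribution is the rate.

\begin{proof}
Write $M_i=U_i\Lambda_iV_i$, with $U_i,V_i$ orthogonal and $\Lambda_i$ positive diagonal ($U_i=V_i=1$ for a BiLU neuron). Orthogonal transformations preserve $R$, balance, the saving available to each module, and the singular values of $A_i$ and $C_i$. Hence every hidden unit of $V\cdot W$ has an incoming and an outgoing weight whose magnitudes are bounded below by a positive constant independent of $V$. So it lies on a complete path of such weights. As in Proposition \ref{prop:unique}, a bound on $R(M\cdot W)=R(\Lambda\cdot(V\cdot W))$ then bounds $\Lambda$ and $\Lambda^{-1}$. The sublevel sets are therefore compact, and a minimizer exists. Every minimizer is balanced.

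Suppose that $M\cdot W$ is balanced. Then so is $\Lambda\cdot(V\cdot W)$, and the diagonal entries of the matrix equations say that each of its hidden units is balanced. It is thus the state $(V\cdot W)^*$ of Proposition \ref{prop:unique}. If $W$ is also balanced, that proposition forces $\Lambda$ to be the identity. This proves the first two claims.

For general $W$, choose $M$ so that $M\cdot W$ is a minimizer. By the previous paragraph, $\Gamma$ equals the excess cost of $V\cdot W$ under single-neuron scaling. This network has depth at most $d$, so by Theorem \ref{thm:main}(a), $\Gamma$ is at most $20d^2$ times the sum of its single-neuron savings. The units of one module share no connections. Their savings can therefore be realized together by a diagonal matrix, and they add up to at most the saving of the module. The rate follows as in Theorem \ref{thm:main}(b).

Finally, consider one step in an eigenbasis of $P$, and regard all units outside the module as visible. The step is then a scaling to the balanced state, so \eqref{eq:hell} gives $\|W(t+1)-W(t)\|_F^2\leq\Gamma(t)-\Gamma(t+1)$. Hence
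\[
\sum_t\EE\|W(t+1)-W(t)\|_F\leq\sum_t(\EE\,\Gamma(t))^{1/2}<\infty .
\]
The weights converge almost surely. By compactness, and since $\Gamma(t)\to0$ almost surely, the limit is a minimizer.
\end{proof}

\section{Discussion}

\subsection{Theory}
A balanced feedforward network is a superposition of chains of length at most $d$, each anchored at two visible units. No group of neurons can carry a large flow while being only weakly attached to the visible units, and this is why the rate does not depend on the weights. A hidden cycle allows exactly such a group. We have not optimized the constant $20$, and we do not know whether the factor $(\beta/\alpha)^2$ is necessary. The bi-power activations of \cite{baldi} are not covered here.

\subsection{Algorithms}
Theorem \ref{thm:main}(a) provides a stopping rule. For $L_2$, one pass over the weights computes $D$ and certifies that $\|W-W^*\|_F^2\leq20d^2D$. The certificate applies to any weights, including those produced by gradient descent. Our results concern the balancing process and make no claim about its effect on learning.

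\subsection{Physical Networks}
A biological or neuromorphic network may have no central clock. Parts (b) and (c) of Theorem \ref{thm:main} show that balancing does not need one. They also show that widening a feedforward network does not slow the guaranteed rate per visit to each neuron.

\section{Conclusion}
In a feedforward network, local balancing approaches the unique balanced state exponentially fast, on a time scale of $d^2$ visits per neuron. This scale does not depend on the width or the initial weights, and no schedule improves on it in the worst case. It persists for a broad class of regularizers and for linear modules. In a recurrent architecture, the best rate that holds uniformly over the weights is of order $1/t$.

\section*{Appendix A: The Lower Bound for All Schedules}

We prove Theorem \ref{thm:lower}. A cubic lower bound for $L_\infty$ matrix balancing is due to Chen \cite{chen} (see \cite{ss}).

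Take $N=n/(d-1)$ disjoint chains of $d$ connections, with all weights of $W^*$ equal to $1$. On one chain put $y=px$, with $y_0=y_d=0$. Balancing neuron $k$ replaces $y_k$ by $(y_{k-1}+y_{k+1})/2$. This map is linear and order-preserving. It also preserves concavity: it sets the second difference at $k$ to zero and adds half of its old value to each neighboring second difference.

Start every chain at the concave vector $f_k=k(d-k)/d^2$. With $Q(y)=\sum_{k=1}^d(y_k-y_{k-1})^2$, we have
\[
\sum_kf_k=\frac{d^2-1}{6d}\geq\frac{d-1}6,\qquad Q(f)=\frac{d^2-1}{3d^3}\leq\frac1{3d}.
\]
A step lowers one coordinate by some $\delta\geq0$ and lowers $Q$ by $2\delta^2$. Let $b=\lfloor d(d-1)^2/24\rfloor$, so that $b\geq d^3/100$ for $d\geq4$. By the Cauchy--Schwarz inequality, any $b$ or fewer steps starting from $f$ lower $\sum_ky_k$ by at most $\sqrt{b/(6d)}\leq(d-1)/12$. After them, $\max_ky_k\geq1/12$. Concavity then gives
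\[
y_k\geq\frac1{12}\cdot\frac{\min(k,d-k)}d\geq\frac{f_k}{12}.
\]
By linearity and preservation of order, after any $\tau$ steps on the chain we have $y\geq\theta f$, where $\theta=12^{-\lceil\tau/b\rceil}$.

On one chain, \eqref{eq:poincare} reads $\sum_ky_k^2\leq2d^2\Gamma$. Since $\sum_kf_k^2\geq(d-1)/36\geq d/48$, the chain has excess at least $\theta^2/(96d)$. Its initial excess is at most $Q(f)\leq1/(3d)$, by \eqref{eq:hell} and the inequality $e^v-1-v\leq v^2$ for $|v|\leq1$. So it retains at least a fraction $\theta^2/32$ of its excess.

After $t$ steps in total, at least half of the chains have received at most $2t/N$ steps. Using $Nb\geq nd^2/100$, we obtain
\[
\frac{\Gamma(t)}{\Gamma(0)}\geq\frac1{64}\,144^{-1-2t/(Nb)}\geq10^{-4}\exp\Bigl(-\frac{1000\,t}{nd^2}\Bigr).\qed
\]

\section*{Appendix B: The Rate in Recurrent Networks}

\begin{proof}[Proof of Theorem \ref{thm:recurrent}(a)]
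We construct a bounded vector $z$ for Proposition \ref{prop:test}. Merge the visible units into one vertex $v$, and give each connection the length $\min(s_c,1/\alpha)$. For each hidden $i$, add arcs $v\to i$ and $i\to v$ of length $-d/\alpha$.

A cycle of original connections has length at most $\sum s_c=0$. A simple cycle that uses an added arc passes through $v$ and has at most $d$ arcs, so its length is at most $(d-1)/\alpha-d/\alpha<0$. There is thus no cycle of positive length. Let $z_i$ be the greatest length of a walk from $v$ to $i$. Then $z_v=0$, and $z$ increases along each arc by at least the length of that arc. This gives \eqref{eq:test} and $|z_i|\leq d/\alpha$.

By \eqref{eq:gh}, and since $R$ never increases, $\sum_cu_c\leq\beta R(W)$ at all times. Proposition \ref{prop:test} gives $\Gamma^2\leq4(\beta/\alpha)^2d^2R(W)D$. Put $a_t=\EE\,\Gamma(t)$ and $A=4(\beta/\alpha)^2d^2nR(W)$. Jensen's inequality gives $a_{t+1}\leq a_t-a_t^2/A$. As long as $a_{t+1}>0$, this implies $1/a_{t+1}\geq1/a_t+1/A$. Hence $a_t\leq A/t$.
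\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recurrent}(b)]
Let $\mathcal C$ be a simple directed cycle of hidden neurons. For each connection, choose a directed walk through it that begins and ends at visible units. Adding these walks gives a flow $f_c\geq1$ that is conserved at hidden neurons. Put $F=\sum_cf_c$, which depends only on the architecture, and $\eta=1/(4Ft)$. Define a balanced state by
\[
|w_c^*|^p=\eta f_c+\mathbf 1_{c\in\mathcal C}.
\]
Put $y=px$, and start from $y=1$ on the neurons of $\mathcal C$ and $y=0$ elsewhere. Initially $s_c=0$ on $\mathcal C$ and $|ps_c|\leq1$ everywhere. Hence $0<\Gamma(0)\leq\eta F$ by \eqref{eq:hell}, and $R(W)\leq n+e\eta F\leq n+1$.

Equation \eqref{eq:T} holds in any network and shows that $0\leq y\leq1$ at all times. Let $\nu$ be the current minimum of $y$ on $\mathcal C$. When a neuron of $\mathcal C$ is selected, its new value is at least
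\[
\frac12\log\frac{e^\nu}{e^{-\nu}+\eta F}\geq\nu-\frac12\log(1+e\eta F)\geq\nu-2\eta F .
\]
After $t$ steps we therefore still have $\nu\geq1/2$. A shortest path from a visible unit to $\mathcal C$ has at most $n$ connections, so one of them has $ps_c\geq1/(2n)$. By \eqref{eq:hell}, $\Gamma(t)\geq\eta/(8n^2)$. Both claims follow with $\gamma=1/(32n^2(n+1)F)$.
\end{proof}

\end{document}
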